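# The complexity of approximating cuts that use non-negativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuts derived from $m$ rows of a simplex tableau can be strengthened by using the non-negativity of the basic integer variables. If these variables are free and the non-basic variables are continuous, then cuts from lattice-free sets with $m+1$ facets approximate all other cuts, within a factor that depends only on $m$ and on the denominator of the right-hand side. We ask whether any comparably simple family exists once non-negativity is imposed.

We show that none does. Let $m\ge 33$, fix any positive, rational, non-integral right-hand side, and take any family of sublinear cut-generating functions whose sublevel sets have VC dimension at most $2^m/(2400m^3)$. There are tableaux with $O(2^m)$ continuous non-basic variables on which all cuts of the family, together with all lattice-free cuts and the variable bounds, close an arbitrarily small fraction of the integrality gap. The result uses no complexity assumption and extends to binary variables. The dimension bound is best possible up to a factor polynomial in $m$. We also show that, for $m\ge3$, a single cut needs exactly $2^m-1$ facets in the worst case to guarantee a finite factor, even if the right-hand side has denominator 3.

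**Keywords:** Mixed integer programming, cut-generating functions, lattice-free polyhedra, approximation, VC dimension.

## 1 Introduction

Take $m$ rows of a simplex tableau whose basic variables are integer, and treat the $n$ non-basic variables as continuous. The rows read $x=f+Rs$, where $R$ has columns $r_1,\dots,r_n$. They give the relaxation

$$X=\{s\in\mathbb R^n_+ : f+Rs\in\mathbb Z^m\}$$

of Andersen et al. [1] and Borozan and Cornuéjols [9], whose cuts come from lattice-free convex sets. Fukasawa and Günlük [14] kept the sign constraints on $x$ and studied

$$X^+=\{s\in X : f+Rs\ge 0\}.$$

A polyhedron $\{x: a_i^T(x-f)\le 1,\ i=1,\dots,k\}$ is *non-negative lattice-point free* (NLPF) if its interior misses $\mathbb Z^m_+$. It then gives the cut $\sum_j\psi(r_j)s_j\ge1$ with $\psi(r)=\max_i a_i^Tr$. Such cuts can be stronger than lattice-free cuts and can have negative coefficients. Minimal functions correspond to maximal NLPF sets. This is proved for $m=2$ in [14] and for all $m$ by Basu et al. [6]; see also [11, 12].

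These sets can have $2^m$ facets, so one would like a simple subfamily that retains a guaranteed share of their strength. For $X$ this question is well understood. Basu et al. [4] treated two rows. Averkov, Basu and Paat [2] proved that lattice-free polyhedra with at most $k$ facets approximate $\mathrm{conv}(X)$ within a factor depending only on $m$ if and only if $k>2^{m-1}$. If the factor may also depend on the denominator of $f$, then $k=m+1$ is necessary and sufficient. Basu and Sankaranarayanan [7] asked for functions that are both good and efficient, and gave a second, explicitly parametrized family with a guarantee depending on $m$ and $f$. These results are for free integer variables, and [2] singles out the non-negative case for further study.

In this paper, we show that the answer changes for $X^+$. Counting facets is not enough for this purpose, because a function with exponentially many linear pieces can have a short formula. We therefore measure a family of sublinear functions by the VC dimension of its sublevel sets. This dimension is small for every family given by a short formula in the arithmetic operations and comparisons, with few real parameters.

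Our main result (Theorem 3.1) holds for $m\ge33$ and every rational, non-integral $f>0$. It says that **a family of dimension at most $2^m/(2400m^3)$ guarantees no positive fraction of the integrality gap of $X^+$.** This remains true if all cuts of the family are used at once, if all inequalities valid for $X$ are added, and if $x$ has upper bounds. The instances have $2^{m-3}+2m+2$ columns. For large $m$, the theorem covers NLPF polyhedra with up to $2^m/m^6$ facets, convex functions computed by arithmetic programs of subexponential size, and all disjunctive cuts with derivations of subexponential size. By comparison, dimension $O(m^2\log m)$ suffices for $X$ with $f$ fixed, and dimension $O(m^22^m)$ gives the exact bound for $X^+$.

Our second result (Theorem 4.1) gives the exact number of facets that a single cut needs when $m\ge3$. With $2^m-1$ facets one obtains a factor depending only on $m$. With $2^m-2$ facets one obtains no finite factor, for a suitable $f$ with any prescribed denominator $q\ge3$, or $q=2$ if $m\ge4$. The corresponding thresholds for $X$ are $2^{m-1}+1$ and $m+1$.

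For $X$, the "one-for-all" theorem of [2] reduces questions about closures to questions about single cuts. The next example shows why we cannot argue in this way: negative coefficients allow cuts to cancel each other.

**Example 1.1** *Let $m=d+1$, index the rows by $0,\dots,d$, and let $f=(\frac12,\dots,\frac12)$. Take the $2d$ columns $-\frac12e_0\pm\frac{2d-1}{4}e_i$, for $i=1,\dots,d$, with variables $s_i^\pm$. The functions*

$$\psi_i(y)=4d\,|y_i|+(4d-2)\,y_0,\qquad i=1,\dots,d,$$

*satisfy $\psi_i(z-f)\ge1$ for all $z\in\mathbb Z^m_+$. They come from NLPF sets with two facets, called wedges in [5], and give the cuts*

$$(2d-1)\Big[(d-1)(s_i^++s_i^-)-\sum_{j\ne i}(s_j^++s_j^-)\Big]\ge1 .$$

*These $d$ cuts add up to $0\ge d$, so they prove that $X^+$ is empty. We will see in Section 2 that a single cut needs $2^{m-1}$ facets to do the same.*

The proof of the main result hides a random pattern in the tableau. It shows that any cut violated by a certain point must guess the pattern much better than chance. The final counting step is in the spirit of Rothvoß's lower bound for extended formulations [16]. Pyramids with apex near $f$ also underlie the lower bounds in [2, 4]. Dimensions of VC type were used by Cheng and Basu [10] for a different purpose, namely to bound the number of samples needed to learn a cut-generating function.

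Section 2 defines the bounds that we compare and the dimension of a family. Section 3 proves the main result and applies it to specific families. Section 4 treats single cuts.

## 2 Families of valid functions for $X^+$

From now on we also allow upper bounds $u\in\{1,2,\dots,\infty\}^m$, and we write

$$S=\{z\in\mathbb Z^m: 0\le z\le u\},\qquad P=\{s\in\mathbb R^n_+: 0\le f+Rs\le u\},\qquad X^+=X\cap P .$$

The model of [14] has all $u_i=\infty$, and binary variables have $u_i=1$. We always assume that $f\in\mathbb Q^m\setminus\mathbb Z^m$ and $0<f\le u$.

### 2.1 Cuts and bounds

A function $\psi:\mathbb R^m\to\mathbb R$ is *sublinear* if it is subadditive and positively homogeneous. Minimal valid functions have this property [14, Lemma 2.1]. For a sublinear $\psi$, let $\gamma_\psi=\inf\{\psi(z-f): z\in S\}$. Since $\sum_j\psi(r_j)s_j\ge\psi(Rs)$ for $s\ge0$, the inequality

$$\sum_{j=1}^n\psi(r_j)s_j\ \ge\ \gamma_\psi \tag{1}$$

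is valid for $X^+$. We call it the *cut of $\psi$*. We do not require $\gamma_\psi>0$, so cuts that are satisfied by $s=0$ are also allowed. We say that $\psi$ has *$k$ pieces* if it is the maximum of at most $k$ linear functions. The function of an NLPF polyhedron with $k$ facets has $k$ pieces.

An *instance* consists of a rational matrix $R$ and a rational cost vector $c>0$ such that $X^+\neq\emptyset$. For a family $\mathcal F$ of sublinear functions, define

$$\tau=\inf_{s\in X}c^Ts,\qquad \tau^+=\inf_{s\in X^+}c^Ts,$$

$$\tau_{\mathcal F}=\inf\{c^Ts: s\in P\cap\mathrm{conv}(X),\ s\text{ satisfies (1) for all }\psi\in\mathcal F\}.$$

Then $0<\tau\le\tau_{\mathcal F}\le\tau^+$. The LP bound is zero, so $\tau_{\mathcal F}/\tau^+$ is the fraction of the gap closed by $\mathcal F$ together with all lattice-free cuts. The family may depend on $m$, $u$ and $f$, but not on $R$.

Our lower bounds start from infeasible systems. The following lemma turns them into instances.

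**Lemma 2.1** *Let $R$ be rational with $(f+\mathrm{cone}(R))\cap S=\emptyset$. Give its columns cost 1, and append the $2m$ columns $\pm e_i$ with cost $\Gamma$. Then $X^+\ne\emptyset$, and $\tau^+\to\infty$ as $\Gamma\to\infty$.*

**Proof.** The new columns can reach any point of $S$. Fix $t>0$. The compact set $\{f+Rs: s\ge0,\ \sum_js_j\le t\}$ has $\ell_1$-distance $\delta>0$ from $S$. In a solution of cost at most $t$, the new variables therefore sum to at least $\delta$. This is impossible when $\Gamma>t/\delta$. ∎

### 2.2 The dimension of a family

A collection of sets *shatters* a finite set $U$ if every subset of $U$ is the intersection of $U$ with a member of the collection. Its *VC dimension* is the largest size of a shattered set. We define $\dim(\mathcal F)$ to be the VC dimension of the collection of sublevel sets

$$\{r\in\mathbb R^m:\psi(r)<\theta\},\qquad \psi\in\mathcal F,\ \theta\in\mathbb R .$$

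**Lemma 2.2** *The following hold.*

*(i) On any set of $M$ vectors, the sublevel sets of $\mathcal F$ induce at most $(M+1)^{\dim(\mathcal F)}$ different subsets.*

*(ii) If all functions in $\mathcal F$ have $k$ pieces, then $\dim(\mathcal F)\le2(m+1)k\log_2(3k)$.*

*(iii) Suppose that each $\psi\in\mathcal F$ is specified by $p$ real parameters, and that one algorithm computes $\psi(r)$ from these parameters and $r$ with at most $t$ arithmetic operations and comparisons. Then $\dim(\mathcal F)=O(pt)$.*

**Proof.** Part (i) is the Sauer–Shelah lemma [17]. Part (ii) is the bound of Blumer et al. [8] for intersections of $k$ sets from a class of VC dimension $m+1$, here the open halfspaces. Part (iii) is the theorem of Goldberg and Jerrum [15] that sets described by $p$ parameters, with membership decided in $t$ such operations, have VC dimension $O(pt)$. The level $\theta$ adds one parameter and one comparison. ∎

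Before turning to closures, we complete the example.

**Example 1.1 (continued)** *Let $\psi$ have fewer than $2^d$ pieces. Among the points of $\{0\}\times\{0,1\}^d$, there are two, $z$ and $z'$, for which the same piece attains the maximum at $z-f$ and at $z'-f$. Their midpoint $x$ then satisfies $\psi(x-f)\ge\gamma_\psi$. Moreover, $x_0=0$ and*

$$\sum_{i\ge1}\Big|x_i-\frac12\Big|\le\frac{d-1}2\le\frac{2d-1}4,$$

*so $x=f+Rs$ for some $s\in P$. This $s$ satisfies the cut of $\psi$.*

## 3 Closures of families of small dimension

We now state our main result. The version in the introduction is the case $d=m-3$.

**Theorem 3.1** *Let $30\le d\le m-3$, and let $u$ and $f$ be as in Section 2. Let $\mathcal F$ be a family of sublinear functions with*

$$\dim(\mathcal F)\le\frac{2^d}{300\,d^3}.$$

*Then for every $\alpha>0$ there is an instance with $n=2^d+2m+2$ columns such that $\tau^+>\alpha\,\tau_{\mathcal F}$.*

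Thus, when $d\geq\log_2 m$, any guarantee for tableaux with this number $n$ of columns requires dimension $\Omega(n/\log^3n)$. The proof occupies Sections 3.1–3.3.

### 3.1 Hiding a pattern in a lattice-free polytope

Reorder the rows so that $f_3\notin\mathbb Z$. Define the affine map $\pi:\mathbb R^m\to\mathbb R^{d+1}$ by

$$\pi(x)=\Big(2(x_4-\lceil f_4\rceil)+1,\ \dots,\ 2(x_{d+3}-\lceil f_{d+3}\rceil)+1,\ \ x_3-\lceil f_3\rceil+\tfrac12\Big).$$

We call the last coordinate the *height*. Let $\iota(y)$ be the unique point $x$ with $\pi(x)=y$ and $x_i=0$ for $i\notin\{3,\dots,d+3\}$. Put

$$V=\{-1,1\}^d,\qquad N=2^d,\qquad \Lambda=(2\mathbb Z+1)^d\times(\mathbb Z+\tfrac12).$$

Then $\pi(\mathbb Z^m)=\Lambda$ and $\iota(\Lambda)\subseteq\mathbb Z^m$. Because $0<f\le u$, we also have

$$\iota\big(V\times\{-\tfrac12,\tfrac12\}\big)\subseteq S. \tag{2}$$

Write $\pi(f)=(y^f,h^f)$, so that $y^f\in[-1,1]^d$ and $|h^f|<\frac12$. Let $v^0\in V$ be a sign vector of $y^f$. Then $\|v-y^f\|_1\ge1$ for all $v\in V\setminus\{v^0\}$.

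A *pattern* is a vector $\omega\in\{-1,0,1\}^V$. We write $\operatorname{avg}$ for the average over $v\in V$. With $\kappa=1/(10d)$, define

$$p_v=(v,\omega_v),\qquad \bar p=\operatorname{avg}p_v,\qquad \hat p_v=p_v+\kappa(p_v-\bar p).$$

The points $\hat p_v$ extend slightly beyond the cube $[-1,1]^d$. Their convex hull crosses the vertical line over each $v\in V$, but it does so between two consecutive points of $\Lambda$.

**Lemma 3.2** *If $\omega_{v^0}=0$, then $W=\mathrm{conv}\big(\{\pi(f)\}\cup\{\hat p_v:v\in V\}\big)$ contains no point of $\Lambda$.*

**Proof.** Suppose that a convex combination $\lambda_f\pi(f)+\sum_w\lambda_w\hat p_w$ lies in $\Lambda$. Its first $d$ coordinates are odd integers of absolute value at most $1+\kappa$. Hence it equals $(v,h)$ for some $v\in V$ and $h\in\mathbb Z+\frac12$.

Let $\mu=\sum_{w\ne v}\lambda_w$. Note that $v^Ty=d-\|v-y\|_1$ for $y\in[-1,1]^d$. Taking the inner product of the first $d$ coordinates with $v$ gives

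$$d\le\lambda_f\big(d-\|v-y^f\|_1\big)+\lambda_v(1+\kappa)d+\mu(1+\kappa)(d-2).$$

Since $\lambda_f+\lambda_v+\mu=1$ and $\kappa d=0.1$, it follows that

$$\mu+\lambda_f\|v-y^f\|_1\le0.1\,\lambda_v. \tag{3}$$

The height of $\hat p_w$ is within $2\kappa\le0.2$ of $\omega_w$, and therefore within $2.2$ of $\omega_v$. We consider two cases.

*Case 1: $v\ne v^0$.* By (3), $\mu+\lambda_f\le0.1$. Hence $|h-\omega_v|\le0.2\lambda_v+2.2(\mu+\lambda_f)\le0.42$.

*Case 2: $v=v^0$.* Now $\omega_v=0$ and $\mu\le0.1\lambda_v$. Hence $|h-\omega_v|\le0.42\lambda_v+|h^f|\lambda_f<\frac12$.

In both cases $h$ is at distance less than $\frac12$ from an integer, a contradiction. ∎

Let $\omega^{\rm lin}_v=\eta_0+\sum_{i=1}^d\eta_iv_i$, where $\eta_0=\operatorname{avg}\omega_v$ and $\eta_i=\operatorname{avg}\omega_vv_i$. This is the orthogonal projection of $\omega$ onto the affine functions of $v$. We call $\omega$ *regular* if

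$$\sum_{i=0}^d|\eta_i|\le\tfrac12\qquad\text{and}\qquad\operatorname{avg}\omega_v^2\ge\tfrac12 .$$

**Lemma 3.3** *A uniformly random pattern is regular with probability at least $0.99$. If $\omega$ is regular, then every affine function $\ell$ on $\mathbb R^{d+1}$ satisfies*

$$\max_v|\ell(p_v)|\le(d+10)\operatorname{avg}|\ell(p_v)|.$$

**Proof.** Each $\eta_i$ has mean zero and variance less than $1/N$. By Markov's inequality, the first condition fails with probability at most $2(d+1)/\sqrt N$. The quantity $\operatorname{avg}\omega_v^2$ has mean $2/3$ and variance $2/(9N)$. By Chebyshev's inequality, the second condition fails with probability at most $8/N$. For $d\ge30$, these two bounds sum to less than $0.01$.

Now let $\omega$ be regular, and put $\omega^\perp=\omega-\omega^{\rm lin}$. Then $|\omega^\perp_v|\le\frac32$ and $\operatorname{avg}(\omega_v^\perp)^2\ge\frac12-\frac14=\frac14$. The functions $1,v_1,\dots,v_d$ and the normalization of $\omega^\perp$ are orthonormal with respect to $\operatorname{avg}$. Their squares sum to at most $1+d+9$ at each point of $V$.

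The function $\varphi(v)=\ell(p_v)$ lies in their span. The Cauchy–Schwarz inequality therefore gives

$$\max\varphi^2\le(d+10)\operatorname{avg}\varphi^2\le(d+10)\max|\varphi|\cdot\operatorname{avg}|\varphi| ,$$

and the claim follows. ∎

### 3.2 What a violated cut reveals

Let $U=V\times\{-1,0,1\}$. This set does not depend on the pattern. A *guess* is a subset $G\subseteq U$ that contains at most one point over each $v\in V$. A point $(v,h)\in G$ is *right* if $h=\omega_v$, and *wrong* otherwise. The *score* of $G$ is four times the number of right points minus three times the number of wrong points.

The next lemma is the main step of the proof.

**Lemma 3.4** *Let $\omega$ be regular. Let $g:\mathbb R^{d+1}\to\mathbb R$ be convex and non-negative on $V\times\{-\frac12,\frac12\}$, and suppose that $\operatorname{avg}g(\hat p_v)<0$. Then, for some $\theta>0$, the set*

$$G_\theta=\{y\in U: g(y)<-\theta\}$$

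*is a guess with score at least $N/(14d^2)$.*

**Proof.** We first look at one vertical line. Let $\theta>0$, let $(v,h)\in G_\theta$, and let $h'\in\{-1,0,1\}\setminus\{h\}$. Moving from $h$ towards $h'$ by $\frac12$, we reach a height $\pm\frac12$, where $g\ge0$. The remaining distance to $h'$ is at least $\frac12$. By convexity,

$$g(v,h')>\theta. \tag{4}$$

In particular, $G_\theta$ is a guess.

We next show that the negative values $g(p_v)$ cannot be concentrated on a few $v$. Write $g^+=\max(g,0)$ and $g^-=\max(-g,0)$, and put

$$A=\operatorname{avg}g(p_v),\qquad \rho=\operatorname{avg}g^-(p_v),\qquad M=\max_vg^-(p_v).$$

Since $(1+\kappa)p_v=\hat p_v+\kappa\bar p$, convexity gives $(1+\kappa)g(p_v)\le g(\hat p_v)+\kappa g(\bar p)$. Averaging and using Jensen's inequality, we obtain

$$(1+\kappa)A<\kappa\,g(\bar p)\le\kappa A .$$

Hence $A<0$ and $(10d+1)A<g(\bar p)<0$. As $A=\operatorname{avg}g^+(p_v)-\rho$, this implies

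$$\operatorname{avg}g^+(p_v)<\rho\qquad\text{and}\qquad 0<-g(\bar p)\le(10d+1)\rho. \tag{5}$$

Let $\ell\le g$ be an affine function with $\ell(\bar p)=g(\bar p)$. By (5),

$$\operatorname{avg}|\ell(p_v)|=2\operatorname{avg}\ell^+(p_v)-g(\bar p)\le(10d+3)\rho .$$

Since $g^-\le|\ell|$ and $d\ge30$, Lemma 3.3 gives

$$0<M\le(d+10)(10d+3)\rho\le14d^2\rho. \tag{6}$$

Finally, we average over $\theta\in(0,M)$. The number of right points of $G_\theta$ is $|\{v:g(p_v)<-\theta\}|$, and its integral over $(0,M)$ is $N\rho$. By (4), the number of wrong points is at most $|\{v:g(p_v)>\theta\}|$, and by (5) its integral is less than $N\rho$. The integral of the score therefore exceeds $4N\rho-3N\rho=N\rho$. Some $\theta$ thus has score at least $N\rho/M$, which is at least $N/(14d^2)$ by (6). ∎

The $3N$ vectors $\iota(y)-f$, for $y\in U$, are fixed. We say that a guess $G$ is *available* if

$$G=\{y\in U:\psi(\iota(y)-f)<\theta\}$$

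for some $\psi\in\mathcal F$ and $\theta\in\mathbb R$.

**Lemma 3.5** *Under the assumptions of Theorem 3.1, there is a regular pattern with $\omega_{v^0}=0$ for which every available guess has score less than $N/(14d^2)$.*

**Proof.** Choose $\omega$ uniformly at random. The score of a fixed guess is a sum of independent variables $Y$, each equal to $4$ with probability $\frac13$ and to $-3$ with probability $\frac23$. We have

$$\mathbb E[1.1^Y]=\tfrac13(1.1)^4+\tfrac23(1.1)^{-3}<0.99 .$$

By Markov's inequality, the score reaches $N/(14d^2)$ with probability at most $1.1^{-N/(14d^2)}\le e^{-N/(150d^2)}$.

By Lemma 2.2(i), the number of available guesses is at most

$$(3N+1)^{\dim(\mathcal F)}\le e^{d\dim(\mathcal F)}\le e^{N/(300d^2)}.$$

So the probability that some available guess reaches this score is at most $e^{-N/(300d^2)}<0.01$. The pattern fails to be regular with probability at most $0.01$, whereas $\omega_{v^0}=0$ holds with probability $\frac13$. The required pattern therefore exists. ∎

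### 3.3 The instance

We can now construct the tableau. Besides one column for each $\hat p_v$, it has a pair of opposite columns. This pair is of almost no use when $x_1,x_2\ge0$, but it defeats the lattice-free cuts.

**Proof of Theorem 3.1.** Take the pattern from Lemma 3.5 and fix a point $y^0\in\Lambda$. Put $\xi=\iota(y^0)-\iota(\bar p)$. For a positive integer $L$, define the $N+2$ columns

$$r_v=\iota(\hat p_v)-f\quad(v\in V),\qquad r_+=e_1-e_2+\xi/L,\qquad r_-=-r_+ .$$

*Step 1: for large $L$, these columns reach no point of $S$.* Suppose that $x=f+\sum_vs_vr_v+t\,r_+\in S$, where $s_v\ge0$ and $t\in\mathbb R$. With $\sigma=\sum_vs_v$, we have

$$x_1=(1-\sigma)f_1+t\ge0,\qquad x_2=(1-\sigma)f_2-t\ge0 .$$

As $f_1,f_2>0$, this forces $\sigma\le1$ and $|t|\le f_1+f_2$. Moreover,

$$\pi(x)=(1-\sigma)\pi(f)+\sum_vs_v\hat p_v+\frac tL(y^0-\bar p).$$

Thus $\pi(x)$ is within distance $(f_1+f_2)\|y^0-\bar p\|/L$ of $W$. By Lemma 3.2, the compact set $W$ has positive distance from $\Lambda$. For large $L$ this contradicts $\pi(x)\in\Lambda$. We fix such an $L$.

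*Step 2: a point $s^*\in P\cap\mathrm{conv}(X)$.* Let $D$ be a positive integer such that $D\xi$ is integral. Set $s_v=1/N$ for all $v$, and recall that $\operatorname{avg}\hat p_v=\bar p$. The choices $(s_+,s_-)=(L,0)$ and $(s_+,s_-)=(0,L(D-1))$ give, respectively,

$$x=\iota(y^0)+L(e_1-e_2)\qquad\text{and}\qquad x=\iota(y^0)-D\xi-L(D-1)(e_1-e_2).$$

Both vectors are integral, so both choices belong to $X$. Let $s^*$ be their convex combination with weights $1-1/D$ and $1/D$. Then $s^*_v=1/N$ and $s^*_+=s^*_-\le L$.

Furthermore, $f+Rs^*=\iota(\bar p)$. By regularity, $\bar p=(0,\eta_0)$ lies in the convex hull of $V\times\{\pm\frac12\}$. Hence $s^*\in P$ by (2).

*Step 3: $s^*$ satisfies every cut of $\mathcal F$.* Suppose that $s^*$ violates the cut of some $\psi\in\mathcal F$, so that $\gamma_\psi$ is finite. The function

$$g(y)=\psi(\iota(y)-f)-\gamma_\psi$$

is convex, and by (2) it is non-negative on $V\times\{\pm\frac12\}$. Since $\psi(r_+)+\psi(r_-)\ge0$, the violation implies $\operatorname{avg}g(\hat p_v)<0$.

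Lemma 3.4 now gives a guess $G_\theta$ with score at least $N/(14d^2)$. This guess is available, because it is induced by the sublevel set $\{r:\psi(r)<\gamma_\psi-\theta\}$. This contradicts the choice of the pattern.

To finish, append the columns $\pm e_i$ as in Lemma 2.1 and extend $s^*$ by zeros. Steps 2 and 3 show that $\tau_{\mathcal F}\le1+2L$ for every $\Gamma$. By Step 1 and Lemma 2.1, $\tau^+\to\infty$ as $\Gamma\to\infty$. ∎

### 3.4 Some families of small dimension

The theorem also applies to cuts that are derived from earlier cuts. Suppose that every point of $S$ satisfies at least one of $k$ given linear inequalities in $x$. For each of these $k$ terms, form a non-negative combination of the term, the bounds on $x$ and the earlier cuts, and write it in the variables $s$. Balas' formula [3] keeps the largest coefficient of each $s_j$ and the smallest right-hand side. We call a sequence of at most $T$ such steps a *$(k,T)$-derivation*.

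**Corollary 3.6** *For all sufficiently large $m$, and all $u$ and $f$ as in Section 2, each of the following families closes an arbitrarily small fraction of the gap on some instances, even together with all lattice-free cuts and the bounds on $x$:*

*(i) all cuts from functions with at most $2^m/m^6$ pieces;*

*(ii) all cuts from the sublinear functions computed by one algorithm with $p$ real parameters and at most $t$ arithmetic operations and comparisons, where $pt\le2^m/m^4$;*

*(iii) all cuts that have a $(k,T)$-derivation, for given $k$ and $T$ with $kT\le2^{m/5}$.*

**Proof.** Parts (i) and (ii) follow from Lemma 2.2 and Theorem 3.1 with $d=m-3$.

For (iii), induction shows that the $i$th cut of a derivation has coefficients $\psi_i(r_j)$, where

$$\psi_i(r)=\max_{l=1,\dots,k}\Big\{a_{il}^Tr+\sum_{i'<i}\lambda_{ili'}\psi_{i'}(r)\Big\},\qquad\lambda_{ili'}\ge0 .$$

These functions are sublinear. If $z\in S$ satisfies the $l$th term, then, again by induction, the $l$th expression at $r=z-f$ is at least the right-hand side of the $l$th combination. The right-hand side of the cut is therefore at most $\gamma_{\psi_i}$.

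The recursion has $O(kT(m+T))$ parameters and operations. By Lemma 2.2(iii), the resulting family has dimension $O(2^{4m/5})$, and Theorem 3.1 applies. ∎

## 4 Special case: a single cut

For a single cut, we can determine the required number of pieces exactly. Let $\beta_k$ be the best bound obtained by adding to the LP relaxation one cut with $k$ pieces:

$$\beta_k=\sup_{\psi\text{ with }k\text{ pieces}}\ \inf\{c^Ts: s\in P,\ s\text{ satisfies (1)}\}.$$

We use two classical facts. Doignon's theorem [13] states that if finitely many convex sets in $\mathbb R^m$ have no common integer point, then at most $2^m$ of them already have none. The flatness theorem (see [2, Theorem 9]) states that every full-dimensional polytope without integer points has width at most a constant $\mathrm{Flt}(m)\ge1$ along some primitive integer vector.

**Theorem 4.1** *Let $m\ge3$.*

*(i) For all $u$ and $f$ as in Section 2, every instance satisfies $\beta_{2^m}=\tau^+$ and $\beta_{2^m-1}\ge\tau^+/(2\,\mathrm{Flt}(m))$. If $\tau^+>\tau$, then $\beta_{2^m-1}=\tau^+$.*

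*(ii) Let $S=\mathbb Z^m_+$, and let $q$ be an integer with $q\ge3$, or let $q=2$ and $m\ge4$. There is an $f>0$ with denominator $q$ such that, for every $\alpha>0$, some instance satisfies $\tau^+>\alpha\,\beta_{2^m-2}$.*

By (i) and Lemma 2.2(ii), a family of dimension $O(m^22^m)$ closes the whole gap. The bound in Theorem 3.1 with $d=m-3$ is therefore optimal up to a polynomial factor in $m$.

### 4.1 The upper bound

Part (i) combines known arguments. The use of Doignon's theorem follows Scarf [18], and it extends the observation in [14, Lemma 3.12] that maximal NLPF quadrilaterals are lattice-free. The use of flatness follows [2].

**Proof of Theorem 4.1(i).** Let $0<t<\tau^+$. The polytope $K_t=\{f+Rs:s\ge0,\ c^Ts\le t\}$ misses $S$. Hence it lies in the interior of a polytope

$$B=\{x:a_i^T(x-f)\le1,\ i\in I\}$$

that also misses $S$. Note that $a_i^Tr_j\le c_j/t$ for all $i$ and $j$.

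Apply Doignon's theorem to the inequalities of $B$ and the bounds $0\le x\le u$. Let $\psi$ be the maximum of the functions $a_i^Tr$ over the selected inequalities of $B$. Then $\gamma_\psi\ge1$, so the cut of $\psi$ implies $c^Ts\ge t$. This proves $\beta_{2^m}=\tau^+$. We now consider two cases.

*Case 1: $\tau<\tau^+$.* For $t>\tau$, the polytope $B$ contains an integer point. At least one bound must then be selected, so $\psi$ has $2^m-1$ pieces.

*Case 2: $\tau=\tau^+$.* Now $K_t$ contains no integer point, and we can choose $B$ with the same property. Let $w$ be a flat direction of $B$, so that $|w^Tr_j|\le\mathrm{Flt}(m)c_j/t$. Let $w_0$ be an integer nearest to $w^Tf$.

Every integer point $z$ with $w^Tz\ne w_0$ satisfies $2|w^T(z-f)|\ge1$. By Doignon's theorem in dimension $m-1$, at most $2^{m-1}$ inequalities of $B$ exclude all integer points with $w^Tz=w_0$. The maximum of the corresponding functions $a_i^Tr$ and of $\pm2w^Tr$ has $2^{m-1}+2\le2^m-1$ pieces. Its cut implies $c^Ts\ge t/(2\,\mathrm{Flt}(m))$.

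In both cases, let $t$ tend to $\tau^+$. ∎

### 4.2 A cone with $2^m-1$ edges

For the lower bound, we need a cone with apex $f$ that has many edges, each containing exactly one non-negative integer point, and no other such points.

**Lemma 4.2** *For $m$ and $q$ as in Theorem 4.1(ii), there are a point $f>0$ with denominator $q$ and a set $Z\subseteq\mathbb Z^m_+$ of $2^m-1$ points with the following properties:*

*(i) the vectors $z-f$, for $z\in Z$, generate distinct extreme rays of a pointed cone $K=\mathrm{cone}(Z-f)$;*

*(ii) $(f+K)\cap\mathbb Z^m_+=Z$.*

**Proof.** Let $d=m-1$, and write the points of $\mathbb R^m$ as $(x_0,x)$ with $x\in\mathbb R^d$. The vectors $b_1=(1,\dots,1)$ and $b_i=e_i$, for $i\ge2$, form a basis of $\mathbb Z^d$. For a large integer $L$, define

$$v=-Lb_1-2b_2-b_3-\dots-b_d,\qquad E=\Big\{\sum_i\epsilon_ib_i:\epsilon\in\{0,1\}^d\Big\},$$

$$C=\{0,1\}^d\setminus\{0\},\qquad C'=v+(q+1)E,\qquad Q=\mathrm{conv}(C\cup C').$$

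*Claim 1: the points of $v+(q+1)\mathbb Z^d$ in $Q$ are those of $C'$, and they are vertices of $Q$.*

Project along $b_1$ by the map $\phi(x)=(x_2-x_1,\dots,x_d-x_1)$. It sends $C'$ onto the vertex set of the box $H=[-2,q-1]\times[-1,q]^{d-2}$. It sends $C$ into $\{-1,0,1\}^{d-1}\subseteq H$.

No point of $C$ is sent to a vertex of $H$. If $q\ge3$, the first coordinate of its image lies strictly between $-2$ and $q-1$. If $q=2$ and $d\ge3$, the same holds when $x_1=1$. When $x_1=0$, the second coordinate of the image is $0$ or $1$, which lies strictly between $-1$ and $2$.

The part of $Q$ above a vertex of $H$ is therefore an edge of $Q$, joining two points of $C'$ that differ by $(q+1)b_1$. Every point of $v+(q+1)\mathbb Z^d$ in $Q$ projects to a vertex of $H$, so it is an endpoint of such an edge. This proves Claim 1.

*Claim 2: the integer points of $Q$ with $\sum_ix_i\ge1$ are those of $C$, and they are vertices of $Q$.*

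For large $L$, all coordinates of the points of $C'$ are negative. An integer point of $Q$ with $\sum_ix_i\ge1$ has some $x_i=1$. It then lies in a face of $Q$ spanned by points of $C$, and hence belongs to $C$.

Now let $z\in C$ have support $J$. The function $d\sum_{i\in J}(x_i-1)-\sum_{i\notin J}x_i$ vanishes at $z$ and is negative on the rest of $C$. Its slope in direction $b_1$ is $d|J|-(d-|J|)>0$, so for large $L$ it is also negative on $C'$. Thus $z$ is a vertex of $Q$, which proves Claim 2.

Let $f'=(1+1/q,\ v)$, and consider the cone with apex $f'$ whose section at $x_0=0$ is $Q$. It has one edge for each of the $2^m-1$ points of $C\cup C'$. Its section at $x_0=1$ is $v+(Q-v)/(q+1)$. By Claim 1, the integer points of this section are those of $v+E$. The cone does not reach $x_0=2$. Together with Claim 2, this shows that

$$Z'=(\{0\}\times C)\cup(\{1\}\times(v+E))$$

is exactly the set of integer points of the cone that satisfy either $x_0\ge1$, or $x_0=0$ and $\sum_ix_i\ge1$. Each edge of the cone contains exactly one point of $Z'$.

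Finally, for a large integer $M$, apply the unimodular affine map

$$\Phi(x_0,x)=\Big(x_0,\ \ \sum_ix_i-1+Mx_0,\ \ x_2+M,\ \dots,\ x_d+M\Big).$$

Then $f=\Phi(f')$ is positive and has denominator $q$, and $Z=\Phi(Z')$ is non-negative. Conversely, an integer point with $\Phi(x_0,x)\ge0$ satisfies either $x_0\ge1$, or $x_0=0$ and $\sum_ix_i\ge1$. Properties (i) and (ii) follow. ∎

**Proof of Theorem 4.1(ii).** Take $f$ and $Z$ from Lemma 4.2. For every pair of distinct points $z,z'\in Z$, introduce the column

$$r_{zz'}=\tfrac12(z-f)+\tfrac12(z'-f).$$

A point of $S$ reached by these columns lies in $f+K$, and hence in $Z$. But no non-zero combination of the columns lies on an extreme ray of $K$, because each column involves two different extreme rays. So no point of $S$ is reached. Append the columns $\pm e_i$ as in Lemma 2.1, so that $\tau^+\to\infty$ as $\Gamma\to\infty$.

Let $\psi$ have $2^m-2$ pieces. There are distinct $z,z'\in Z$ for which the same piece $a^Tr$ attains the maximum at $z-f$ and at $z'-f$. Then

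$$\psi(r_{zz'})\ge a^Tr_{zz'}\ge\gamma_\psi .$$

The point with $s_{zz'}=1$ and all other variables zero therefore satisfies the cut. It belongs to $P$, because $(z+z')/2\ge0$, and it has cost 1. Hence $\beta_{2^m-2}\le1$ for every $\Gamma$. ∎

## 5 Conclusion

With free integer variables and a fixed rational right-hand side, cuts from sets with $m+1$ facets retain a guaranteed share of the strength of all cuts. We showed that no family of sublinear functions of subexponential dimension does so once the variables are non-negative. The obstacle is the amount of information that a strong cut must carry about the tableau. It therefore applies to compact formulas and short disjunctive derivations as well as to polyhedra with few facets.

Our results are worst-case statements for continuous non-basic variables, and several questions remain. The exact threshold $2^m-1$ is for a single cut. For the closure of all cuts with $k$ pieces and a fixed $f$, we only know that the threshold lies between $2^m/m^6$ and $2^m-1$ for large $m$. Example 1.1 suggests that it may be smaller than for a single cut. Also, the exponential bound of Theorem 3.1 uses exponentially many columns, and the bound that the theorem gives is nearly linear in $n$. It would be interesting to find the best dimension when $n$ is polynomial in $m$, and to identify conditions on the tableau under which simple strengthened cuts do have a guarantee.
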